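\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\nuc}{\mathrm{nuc}}

\begin{document}
\title{Weakly regularized linear dynamical dimension reduction \\ computes PCA along spirals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamical dimension reduction (DDR), introduced by Yoon and Osting, moves data in $\R^d$ toward a $k$-dimensional subspace along an autonomous flow whose kinetic energy is penalized with weight $\mu$. For linear vector fields, straight contraction onto the principal subspace, the \emph{PCA flow}, is a stationary point of the loss. We ask whether it is the minimizer. We prove that, for small $\mu$, every global minimizer gives exactly the PCA embedding, but that the optimal flow is in general a spiral. If $\sigma_1\ge\dots\ge\sigma_d>0$ are the normalized singular values of the data, the minimal loss is $\frac{(\sigma_{k+1}+\dots+\sigma_d)^2}{4(d-k)}\mu\log\frac1\mu+O(\mu)$, which the PCA flow misses by a factor that can approach $d-k$. The frequencies of the spiral are quantized: for an open set of spectra they converge to $\pi(d-k+1-2j)$, $1\le j\le d-k$. The PCA flow loses global optimality at the sharp threshold $\sigma_{k+1}/\sigma_d=1+(4\pi+o(1))/\log\frac1\mu$. We also find, for every $\mu$, the exact threshold at which it becomes a saddle point. For small $\mu$, it is a spurious local minimizer between the two thresholds.
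\end{abstract}

\maketitle

\section{Introduction}
A nonlinear dimension reduction method is often first understood through its linear case. For autoencoders this case is classical: the global minimizers reproduce principal component analysis (PCA), and there are no other local minimizers \cite{BH}.

In the dynamical dimension reduction (DDR) model of Yoon and Osting \cite{YO}, the encoder is the flow of an autonomous vector field followed by an orthogonal projection. The loss is the mean squared projection residual plus $\mu$ times the mean kinetic energy. For linear vector fields, there is a stationary point that fixes the leading principal components and contracts the others at a common rate \cite[Lemma 4.4]{YO}. We call it the \emph{PCA flow}. It is the link between DDR and PCA in \cite{YO}, where it is also used to initialize training.

Our \emph{goal} is to decide whether the PCA flow minimizes the linear DDR loss and, when it does not, to find what does. Its trajectories are straight and its subspace is the best linear fit to the data, so one expects it to be optimal. The next example shows why this can fail.

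\subsubsection*{Motivating example}
Suppose that two uncorrelated coordinates, with standard deviations $1+\delta$ and $1-\delta$, are to be contracted by the factor $e^{-a}$ in unit time. The PCA flow uses $\dot h=-ah$. Consider instead $\dot h=A_\delta h$, where
\begin{equation}\label{e:example}
A_\delta=D^{1/2}\begin{pmatrix}-a(1-\delta)&-w\\ w&-a(1+\delta)\end{pmatrix}D^{-1/2},\qquad
D=\diag(1+\delta,1-\delta),\quad w^2=\pi^2+a^2\delta^2 .
\end{equation}
The eigenvalues of $A_\delta$ are $-a\pm\ii\pi$, so $e^{A_\delta}=-e^{-a}I$. Each point makes half a turn about the origin, and the two flows leave the same residual. By Lemma \ref{l:lyap} below, their mean kinetic energies are
\begin{equation}\label{e:energies}
a(1-e^{-2a})(1+\delta^2)\quad\text{(straight)},\qquad
a(1-e^{-2a})(1+\pi^2/a^2)\quad\text{(spiral)}.
\end{equation}
Hence the spiral is cheaper when $\delta>\pi/a$. The straight flow spends almost all of its energy in a short initial burst. The spiral lets the larger coordinate start more slowly, and the half turn removes the resulting distortion exactly at the final time.

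\subsubsection*{Our framework}
For data $X=[x_1\mid\cdots\mid x_N]\in\R^{d\times N}$, let $S=(\frac1NXX^*)^{1/2}$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_d>0$. Linear DDR solves $\dot h_i=Ah_i$, $h_i(0)=x_i$, and encodes by $\mathcal E(x)=Qe^Ax$, where $Q\in\R^{k\times d}$ has orthonormal rows. In terms of the projection $P=I-Q^*Q$, which has rank $m=d-k$, the loss is
\begin{equation}\label{e:J}
J(A,P)=\|Pe^AS\|^2+\mu K(A;S),\qquad K(A;S)=\int_0^1\|Ae^{tA}S\|^2\,dt,
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. We have set the final time $T$ to $1$; for general $T$, replace $(A,\mu)$ by $(TA,\mu/T)$. The results depend on the discarded singular values through
\[
D=\diag(\sigma_{k+1},\dots,\sigma_d),\qquad \sbar=\frac{\tr D}{m},\qquad \delta=\frac{\sigma_{k+1}-\sigma_d}{\sigma_{k+1}+\sigma_d},
\]
and on the contraction rate $a\approx\frac12\log(4/\mu)$ of the PCA flow.

\subsubsection*{Overview of results}
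In Section \ref{s:model}, we study the PCA flow for all $\mu>0$. It is a global minimizer if $\delta=0$ (Theorem \ref{t:flat}), and it changes from a local minimizer to a saddle point at $\delta^2=\tanh(a)/a$ (Theorem \ref{t:local}).

Section \ref{s:min} contains the main results, which describe the global minimizers for small $\mu$. Each of them produces exactly the PCA embedding (Theorem \ref{t:embed}). The minimal loss, however, is governed by the nuclear norm of the PCA residual, whereas the loss of the PCA flow is governed by its Frobenius norm (Theorem \ref{t:value}). The saving requires a resonance between eigenvalues of $A$, and for an open set of spectra we identify all the limiting frequencies (Theorem \ref{t:freq}). Finally, the motivating example is asymptotically the first obstruction in every dimension: the PCA flow stops being optimal at $\delta=(\pi+o(1))/a$ (Theorem \ref{t:threshold}).

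Section \ref{s:disc} discusses the consequences for DDR and what remains open.

\section{Background and related work}
Here we describe the closest earlier work and collect the tools used in the proofs.

\subsection{Linear neural ODEs and kinetic energy}
To our knowledge, the stationarity result of \cite{YO} is the only previous description of a critical point of \eqref{e:J}. Taghvaei, Kim, and Mehta \cite{TKM} study regression by continuous linear networks with time-dependent weights and a penalty on the weights. They find critical points associated with different branches of a matrix logarithm. In our problem the weights are constant, the penalty depends on the data, and the global minimizer is in general a non-principal logarithm of its own time-one map.

Kinetic energy is used in \cite{Finlay} to straighten the trajectories of neural ODEs, on the basis of the Benamou--Brenier formula \cite{BB}. If arbitrary paths were allowed in DDR, the Cauchy--Schwarz inequality would show that straight motion at constant speed toward the principal subspace is optimal, with loss $\frac{\mu}{1+\mu}\|D\|^2$. The spirals found here are therefore due to the restriction to autonomous linear fields.

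\subsection{Lyapunov equations and non-reversible drifts}
The inequality in Lemma \ref{l:lyap} is a known trace bound for the Lyapunov equation, applied to the inverse of the generator; see \cite{Kom} and the survey \cite{KMA}. We include its short proof because we need the case of equality. Non-symmetric drifts are known to equalize the decay rates of Gaussian diffusions \cite{HHS,LNP}. From that literature we borrow the idea, used in Lemma \ref{l:upper}, of working in a basis in which a symmetric matrix has constant diagonal. There the objective is an asymptotic rate, which leaves the frequencies free. Here they are fixed by the finite final time.

\subsection{Matrix analysis}
We write $\|\cdot\|_2$ and $\|\cdot\|_\nuc$ for the operator and nuclear norms, and $B_\pm=\frac12(B\pm B^*)$. A matrix is \emph{stable} if its eigenvalues have negative real parts. Besides the Eckart--Young theorem, Cauchy interlacing, and the holomorphic functional calculus, we use three facts.
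\begin{enumerate}
\item Every real symmetric matrix has constant diagonal in some real orthonormal basis \cite{HJ}.
\item If an invertible matrix has eigenvalues $\zeta_j$ and singular values $s_j$, then $\sum\psi(\log|\zeta_j|)\le\sum\psi(\log s_j)$ for every convex $\psi$. This follows from Weyl's inequalities \cite{Weyl} and $\prod|\zeta_j|=\prod s_j$.
\item If $B\in\mathbb C^{n\times n}$ is upper triangular with strictly upper triangular part $B'$, then \cite{VL}
\begin{equation}\label{e:VL}
\|e^B\|_2\le e^{\max_j\re B_{jj}}\sum_{j=0}^{n-1}\frac{\|B'\|_2^j}{j!}.
\end{equation}
\end{enumerate}

\section{The linear DDR model}\label{s:model}
In this section, we set up the optimization problem and analyze the PCA flow for arbitrary $\mu>0$.

\subsection{The model and the PCA flow}
The loss is linear in $S^2$:
\begin{equation}\label{e:G}
J(A,P)=\tr\big(G(A,P)S^2\big),\qquad G(A,P)=e^{A^*}Pe^A+\mu\int_0^1e^{tA^*}A^*Ae^{tA}\,dt\succeq0 .
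\end{equation}
If $\|A\|_2\le b$, the singular values of $e^{tA}$ are at least $e^{-tb}$. Thus, for any matrix $L$ with $d$ columns,
\begin{equation}\label{e:coercive}
\int_0^1\|Le^{tA}S\|^2\,dt\ge\sigma_d^2\|L\|^2\,\frac{1-e^{-2b}}{2b}.
\end{equation}
Taking $L=A$ and $b=\|A\|_2$ shows that $J$ attains its minimum $J^\star$ over all real $A$ and all orthogonal projections $P$ of rank $m$. The large norm bound imposed on $A$ in \cite{YO} can therefore be omitted.

A \emph{principal basis} is an orthonormal basis in which $S=\diag(\sigma_1,\dots,\sigma_d)$. In such a basis,
\[
J(0_k\oplus A,\,0_k\oplus I_m)=F(A):=\|e^AD\|^2+\mu K(A;D),\qquad A\in\R^{m\times m}.
\]
The function $F$ is the loss \eqref{e:J} for $k=0$ and $S=D$, and its minimum satisfies $F^\star\ge J^\star$. We have $F(-sI)=f(s)\|D\|^2$, where
\[
f(s)=e^{-2s}+\tfrac\mu2s(1-e^{-2s}),\qquad f'(s)=\tfrac12e^{-2s}\big(\mu(e^{2s}+2s-1)-4\big).
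\]
So $f$ has a unique minimizer $a=a(\mu)>0$, given by
\begin{equation}\label{e:a}
e^{2a}+2a-1=4/\mu .
\end{equation}
A \emph{PCA flow} is a pair $(-aP_0,P_0)$ with $P_0=0_k\oplus I_m$ in a principal basis. Its loss is $f(a)\|D\|^2$.

\begin{rem}
In the notation $\varepsilon=e^{-a}$ of \cite{YO}, equation \eqref{e:a} reads $\mu=4\varepsilon^2/(1-\varepsilon^2-2\varepsilon^2\log\varepsilon)$. This corrects the relation in the proof of \cite[Lemma 4.4]{YO}. In particular, $\varepsilon$ is not confined to $[e^{-1},1)$, and it tends to $0$ with $\mu$.
\end{rem}

\subsection{Equal discarded singular values}
The following theorem covers isotropic noise, as well as all data when $k=d-1$.

\begin{thm}\label{t:flat}
For every $\mu>0$, we have $J^\star\ge m\sigma_d^2f(a)$. In particular, if $\sigma_{k+1}=\sigma_d$, the PCA flow is a global minimizer.
\end{thm}
\begin{proof}
By \eqref{e:G}, it suffices to treat $S=I$. Set $g(x)=\frac12x(e^{2x}-1)$ for $x\le0$ and $g(x)=0$ for $x\geq0$. The function $\psi(x)=e^{2x}-g(x)$ is $C^1$ and convex, since $\psi''(x)=2(1-x)e^{2x}$ for $x<0$.

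Put $A$ in complex Schur form, with eigenvalues $\lambda_j$, and let $s_j$ be the singular values of $e^A$. The $j$-th diagonal entry of $e^{tA}$ contributes at least $g(\re\lambda_j)$ to $K(A;I)$. An off-diagonal entry vanishes at $t=0$, so it contributes at least its squared modulus at $t=1$. Using Weyl's inequalities, we get
\[
K(A;I)\ge\sum_js_j^2-\sum_j\psi(\re\lambda_j)\ge\sum_js_j^2-\sum_j\psi(\log s_j)=\sum_jg(\log s_j).
\]
The residual $\|Pe^A\|^2$ is at least the sum of the $m$ smallest $s_j^2$. The claim follows, since $g\ge0$ and $s^2+\mu g(\log s)\ge f(\max(-\log s,0))\ge f(a)$ for all $s>0$.
\end{proof}

\subsection{Local stability of the PCA flow}
\begin{thm}\label{t:local}
Let $\mu>0$. The PCA flow is a stationary point of $J$. It is a saddle point if $\delta^2>\tanh(a)/a$. It is a strict local minimizer if $\delta^2<\tanh(a)/a$ and $\sigma_k>\sigma_{k+1}$.
\end{thm}
\begin{proof}
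Near $P_0$, write $P=e^\Omega P_0e^{-\Omega}$, where $\Omega$ is skew-symmetric with free entries $\Omega_{ij}$, $i\le k<j$, and zero diagonal blocks. Conjugation by $\diag(\epsilon_1,\dots,\epsilon_d)$, $\epsilon_i=\pm1$, preserves $J$ and the PCA flow, and it multiplies $A_{ij}$, $A_{ji}$, and $\Omega_{ij}$ by $\epsilon_i\epsilon_j$. Hence the derivatives in the off-diagonal variables vanish, and the Hessian splits into one block for the diagonal of $A$ and one block for each pair $i<j$.

For diagonal $A$ and $P=P_0$,
\[
J=\sum_{i\le k}\tfrac\mu2\sigma_i^2A_{ii}(e^{2A_{ii}}-1)+\sum_{i>k}\sigma_i^2f(-A_{ii}).
\]
Since $f'(a)=0$ and $f''(a)=\mu(1+e^{-2a})$, the PCA flow is stationary and this block is positive definite. For $i<j\le k$, the quadratic part of $J$ is $\mu(\sigma_j^2A_{ij}^2+\sigma_i^2A_{ji}^2)$, which is also positive definite.

For $i\le k<j$, we may assume $d=2$ and $k=1$. If $J_I$ denotes the loss for $S=I$, then
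\[
J=\sigma_2^2J_I+(\sigma_1^2-\sigma_2^2)\Big(\|Pe^Ae_1\|^2+\mu\int_0^1\|e^{tA}Ae_1\|^2dt\Big).
\]
The Hessian of $J_I$ is nonnegative by Theorem \ref{t:flat}. The Hessian of the last factor is nonnegative and vanishes only when $A_{21}=\Omega_{12}=0$. In the remaining direction, $J$ increases by $\mu\sigma_2^2A_{12}^2\int_0^1e^{-2at}dt$. So this block is positive definite if $\sigma_k>\sigma_{k+1}$.

For $k<i<j$, put $B=\left(\begin{smallmatrix}0&q\\ r&0\end{smallmatrix}\right)$. An entire function $\phi$ satisfies $\phi(-aI+B)=(\phi+\frac12qr\phi'')I+\phi'B+O(\|B\|^3)$, where the coefficients are evaluated at $-a$. Applying this to $\phi(x)=e^x$ and $\phi(x)=xe^{tx}$, we find that the quadratic part of $J$ is
\[
\alpha(\sigma_j^2q^2+\sigma_i^2r^2)+\gamma(\sigma_i^2+\sigma_j^2)qr,\qquad
\alpha+\gamma=\tfrac12f''(a),\quad \alpha-\gamma=\mu\int_0^1e^{-2at}dt .
\]
Thus $(\alpha-\gamma)/(\alpha+\gamma)=\tanh(a)/a\in(0,1)$, and $\alpha>\gamma>0$. The determinant of the form has the sign of
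\[
4\alpha\sigma_i\sigma_j-2\gamma(\sigma_i^2+\sigma_j^2)=(\alpha-\gamma)(\sigma_i+\sigma_j)^2-(\alpha+\gamma)(\sigma_i-\sigma_j)^2 .
\]
The largest value of $(\sigma_i-\sigma_j)/(\sigma_i+\sigma_j)$ is $\delta$, which proves the theorem.
\end{proof}

For example, at the value $\mu=10^{-3}$ used in \cite{YO}, we have $a\approx4.15$, and the PCA flow is a saddle point whenever $\sigma_{k+1}\ge3\sigma_d$.

\section{Properties of the global minimizers}\label{s:min}
We now turn to weak regularization. After solving a limiting problem on $[0,\infty)$, we determine in turn the embedding, the minimal loss, the frequencies, and the range in which the PCA flow is optimal.

\begin{assum}\label{as}
The dimensions $d,k$ and a number $\kappa\ge1$ are fixed, and $\mu\to0$ along a sequence. The data may vary along the sequence, subject to $\sigma_{k+1}\le\kappa\sigma_d$.
\end{assum}

Scaling the data does not change the minimizers, so we take $\sigma_{k+1}=1$ in the proofs unless we say otherwise. We pass to subsequences freely and mark limits by the subscript $\infty$. Since the original sequence is arbitrary, the conclusions hold uniformly over the data and the minimizers. The letters $c,C$ denote positive constants independent of $\mu$. By \eqref{e:a},
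\begin{equation}\label{e:amu}
e^{-2a}/\mu=\tfrac14+\tfrac14(2a-1)e^{-2a},\qquad a=\tfrac12\log(4/\mu)+o(1).
\end{equation}

\subsection{The infinite-horizon problem}
For a stable $M\in\R^{n\times n}$ and a positive definite $R$, let
\[
K_\infty(M;R)=\int_0^\infty\|Me^{tM}R\|^2dt .
\]
Note that $K_\infty(bM;R)=bK_\infty(M;R)$ for $b>0$. We call $M$ \emph{extremal for $R$} if its only eigenvalue is $-1$ and $(R^{-1/2}M^{-1}R^{1/2})_+=-nR/\tr R$.

\begin{lem}\label{l:lyap}
We have
\begin{equation}\label{e:lyap}
K_\infty(M;R)\ge\frac{(\tr R)^2}{-2\tr M^{-1}},
\end{equation}
with equality if and only if $(R^{-1/2}M^{-1}R^{1/2})_+$ is a multiple of $R$. If all eigenvalues of $M$ have real part at most $-1$, then $K_\infty(M;R)\ge(\tr R)^2/(2n)$, with equality if and only if $M$ is extremal for $R$.
\end{lem}
\begin{proof}
The matrix $W=\int_0^\infty Me^{tM}R^2e^{tM^*}M^*dt$ is positive definite, has trace $K_\infty(M;R)$, and satisfies $MW+WM^*=-MR^2M^*$. It is therefore the unique solution of
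\begin{equation}\label{e:W}
M^{-1}W+W(M^{-1})^*=-R^2 .
\end{equation}
It follows that $-2\tr M^{-1}=\tr(RW^{-1}R)$. The Cauchy--Schwarz inequality for $W^{1/2}$ and $W^{-1/2}R$ gives $(\tr R)^2\le\tr W\cdot\tr(RW^{-1}R)$, with equality exactly when $W$ is a multiple of $R$. By \eqref{e:W}, this is the stated condition. For the last claim, note that $\re\lambda\le-1$ implies $\re(-1/\lambda)\le1$, with equality only for $\lambda=-1$.
\end{proof}

The matrix \eqref{e:example} gives equality in \eqref{e:lyap} with $R=D$, so $K_\infty(A_\delta;D)=(a^2+\pi^2)/a$. Also, $K=(1-e^{-2a})K_\infty$ whenever $e^A=\pm e^{-a}I$. This proves \eqref{e:energies}. The next lemma extends the example to every dimension.

\begin{lem}\label{l:upper}
Under Assumption \ref{as}, $F^\star\le\frac12m\sbar^2\mu a+O(\mu\sigma_{k+1}^2)$.
\end{lem}
\begin{proof}
Work in an orthonormal basis in which $D$ has constant diagonal $\sbar$. The upper triangular matrix with symmetric part $-D/\sbar$ then has diagonal entries $-1$. For $1\le j\le m/2$, write
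\[
\frac{a}{-a+\ii\pi(m+1-2j)}=p_j+\ii q_j,\qquad p_j=-1+O(a^{-2}),
\]
and change the block of this triangular matrix in rows and columns $2j-1,2j$ as follows:
\[
\begin{pmatrix}-1&2h_j\\0&-1\end{pmatrix}\ \longmapsto\ \begin{pmatrix}p_j&h_j+w_j\\h_j-w_j&p_j\end{pmatrix},\qquad w_j=\sqrt{h_j^2+q_j^2}.
\]
The new block has eigenvalues $p_j\pm\ii q_j$. The resulting matrix $Y$ is real, bounded, and block triangular, and $Y_+=-D/\sbar+O(a^{-2})$. Let $M=D^{1/2}Y^{-1}D^{-1/2}$. Then $aM$ has the distinct eigenvalues $-a+\ii\pi(m+1-2j)$, $1\le j\le m$, so $e^{aM}=\pm e^{-a}I$ and the residual is $O(\mu)$.

For $R=D$, the matrix $\sbar D/2$ solves \eqref{e:W} up to an error $O(a^{-2})$. The linear operator on the left of \eqref{e:W} is bounded and its eigenvalues tend to $-2$, so its inverse is bounded. Hence $W=\sbar D/2+O(a^{-2})$, and $K(aM;D)\le a\tr W=\frac12m\sbar^2a+O(1/a)$.
\end{proof}

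We next identify the limit of the rescaled minimizers. The lemma includes the case $k=0$, so it also applies to minimizers of $F$.

\begin{lem}\label{l:limit}
Under Assumption \ref{as}, suppose that $\sigma_1=\dots=\sigma_{k+1}=1$ and that $(A,P)$ minimizes $J$. Along a subsequence, $\|Pe^AS\|^2=o(\mu a)$ and $A/a\to0\oplus M$ with respect to an orthogonal splitting $\R^d=V\oplus V^\perp$ with $\dim V=k$. If $R^2$ is the compression of $S_\infty^2$ to $V^\perp$, then $R$ has the same eigenvalues as $D_\infty$, and $M$ is extremal for $R$.
\end{lem}
\begin{proof}
By Lemma \ref{l:upper}, $J(A,P)=O(\mu a)$. Thus $\|Pe^A\|\le C\sqrt a\,e^{-a}$, and \eqref{e:coercive} gives $\|A\|=O(a)$. We may assume that $A/a\to A_\infty$.

Take a complex Schur form of $A$ in which the real parts $\xi_1\ge\dots\ge\xi_d$ of the eigenvalues decrease. The span of the first $k+1$ Schur vectors is invariant, and by counting dimensions it contains a unit vector $u$ with $Pu=u$. Applying \eqref{e:VL} on this span, we get
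\[
1=\|Pe^Ae^{-A}u\|\le C\sqrt a\,e^{-a}\cdot a^ke^{-\xi_{k+1}} .
\]
So $\xi_{k+1}\le-a+O(\log a)$, and $A_\infty$ has $n\ge m$ eigenvalues with real part at most $-1$.

Let $V$ be the real invariant subspace belonging to the other eigenvalues. With respect to $V\oplus V^\perp$, the matrix $A_\infty$ is block upper triangular. Let $L$ be its first block row and $M$ its lower diagonal block, and let $R^2$ be the compression of $S_\infty^2$ to $V^\perp$. By interlacing, $\tr R$ is at least the sum of the $n$ smallest eigenvalues of $S_\infty$, which is at least $n\sbar_\infty$. Lemma \ref{l:upper}, Fatou's lemma in the variable $s=at$, and Lemma \ref{l:lyap} now give
\begin{align*}
\frac{m\sbar_\infty^2}{2}\ge\limsup\frac{J(A,P)}{\mu a}\ge\liminf\frac{K(A;S)}{a}
&\ge\int_0^\infty\|Le^{sA_\infty}S_\infty\|^2ds+K_\infty(M;R)\\
&\ge\frac{(\tr R)^2}{2n}\ge\frac{n\sbar_\infty^2}{2}.
\end{align*}
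Therefore $n=m$ and every inequality is an equality. This shows that the residual is $o(\mu a)$, that $L=0$, that $M$ is extremal for $R$, and that $\tr R=\tr D_\infty$. By interlacing, the eigenvalues of $R$ and $D_\infty$ agree.
\end{proof}

We will use several times that, by \eqref{e:VL}, if $A/a$ converges to a matrix in $\R^{m\times m}$ whose only eigenvalue is $-1$, then
\begin{equation}\label{e:decay}
\|e^{tA}\|\le Ce^{-at/2}\quad(t\ge0),\qquad K(A;D)=K_\infty(A;D)+O(ae^{-a}).
\end{equation}

\subsection{The optimal embedding}
Lemma \ref{l:limit} says that the retained and discarded coordinates decouple in the limit. We now show that they decouple exactly for small positive $\mu$.

\begin{thm}\label{t:embed}
There is a $\mu_0=\mu_0(d,\kappa)>0$ such that the following holds if $\mu<\mu_0$ and $\sigma_{k+1}\le\kappa\sigma_d$. For every global minimizer $(A,P)$ of $J$, there is a principal basis in which
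\[
A=0_k\oplus A_2,\qquad P=0_k\oplus I_m,
\]
and $A_2$ minimizes $F$. In particular, $J^\star=F^\star$, and the encoder $\mathcal E(x)=Qe^Ax=Qx$ is the PCA embedding, up to an orthogonal transformation of $\R^k$.
\end{thm}
\begin{proof}
We first assume that $\sigma_1=\dots=\sigma_{k+1}=1$ and take a subsequence as in Lemma \ref{l:limit}. Then $k$ eigenvalues of $A/a$ tend to $0$, the others tend to $-1$, and the invariant subspace of the first group tends to $V$. In orthonormal bases adapted to this subspace, which we may assume converge,
\[
A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix},\qquad
S^2=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix},\qquad
e^{tA}S=\begin{pmatrix}z(t)\\y(t)\end{pmatrix},
\]
with $A_1,A_{12}=o(a)$ and $A_2/a\to M$. We choose the bases so that $\Sigma_{22}$ is diagonal with decreasing entries. Then $\Sigma_{22}\succeq D^2$ by interlacing. We will show that the two quantities
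\[
\tau=\tr(\Sigma_{22}-D^2)=\tr(I-\Sigma_{11}),\qquad \eta=\int_0^1\|\dot z\|^2dt
\]
vanish. By Lemma \ref{l:limit}, $\tau\to0$. From $(I-S^2)^2\preceq I-S^2$ and from \eqref{e:coercive}, respectively,
\begin{equation}\label{e:taueta}
\|\Sigma_{21}\|^2\le\tau,\qquad \|A_1\|^2+\|A_{12}\|^2\le Ca\eta .
\end{equation}

\emph{Step 1: the cost of the lower rows.} The singular values of $A_2e^{tA_2}$ are at least $cae^{-Cat}$, so $G(A_2,I)\succeq c\mu aI$. Since $y(t)=e^{tA_2}y(0)$ and $y(0)y(0)^*=\Sigma_{22}$,
\begin{equation}\label{e:lower}
\|y(1)\|^2+\mu\int_0^1\|\dot y\|^2dt=\tr\big(G(A_2,I)\Sigma_{22}\big)\ge F(A_2)+c\mu a\tau .
\end{equation}

\emph{Step 2: the row space of $z(1)$.} Write $y=y(1)$. Variation of parameters gives
\[
z(1)=e^{A_1}\zeta,\qquad \zeta=z(0)+Ly(0),\qquad L=\int_0^1e^{-tA_1}A_{12}e^{tA_2}dt .
\]
Eventually $\|A_1\|_2\le a/8$, so \eqref{e:decay} gives $\|L\|\le C\|A_{12}\|/a$. Hence $L\to0$ and $\|L\|^2\le C\eta/a$. In particular, the $k$ singular values of $\zeta$ are at least $\sigma_d/2$. Let $\Pi=\zeta^*(\zeta\zeta^*)^{-1}\zeta$ be the orthogonal projection onto its row space. Since $y(0)\zeta^*=\Sigma_{21}+\Sigma_{22}L^*$ and $\sigma_d\|e^{A_2}\|\le\|y\|\le Ce^{-a/2}$, we have
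\begin{equation}\label{e:Pi}
\|y\Pi\|^2\le C\|y\|^2(\tau+\|L\|^2),\qquad z(1)^*z(1)\succeq ce^{-a/4}\Pi\succeq2\|y\|^2\Pi .
\end{equation}

\emph{Step 3: the residual.} The residual $\|Pe^AS\|^2$ is at least the sum of the $m$ smallest squared singular values of $e^AS$. This sum equals $\|e^AS\Pi'\|^2$ for an orthogonal projection $\Pi'$ of rank $m$. Because $k+m=d$, we have $\|(I-\Pi)(I-\Pi')\|^2=\tr(\Pi\Pi')=\|\Pi\Pi'\|^2$, and so
\[
\|y(I-\Pi')\|^2\le2\|y\Pi\|^2+2\|y\|^2\|\Pi\Pi'\|^2\le2\|y\Pi\|^2+\|z(1)\Pi'\|^2
\]
by \eqref{e:Pi}. Consequently,
\[
\|Pe^AS\|^2\ge\|z(1)\Pi'\|^2+\|y\|^2-\|y(I-\Pi')\|^2\ge\|y\|^2\big(1-C(\tau+\|L\|^2)\big).
\]
The left side is $o(\mu a)$ by Lemma \ref{l:limit}, so $\|y\|^2=o(\mu a)$ as well. Therefore $\|Pe^AS\|^2\ge\|y\|^2-o(1)\mu(a\tau+\eta)$.

\emph{Step 4: conclusion.} Combining the last estimate with \eqref{e:lower}, we get for small $\mu$
\[
F^\star\ge J(A,P)=\|Pe^AS\|^2+\mu\eta+\mu\int_0^1\|\dot y\|^2dt\ge F(A_2)+c\mu(a\tau+\eta).
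\]
Thus $\tau=\eta=0$ and $F(A_2)=F^\star$. By \eqref{e:taueta}, $A=0\oplus A_2$ and $S=I\oplus D$. Since $\|e^{A_2}D\|<1$, the only optimal projection is $P=0\oplus I$.

For general data with $\sigma_{k+1}=1$, let $S'$ be obtained from $S$ by lowering $\sigma_1,\dots,\sigma_k$ to $1$, and let $J'$ be the corresponding loss. By \eqref{e:G} and the case just proved, a minimizer of $J$ satisfies $F^\star\ge J(A,P)\ge J'(A,P)\ge F^\star$. So it minimizes $J'$ and has the stated form in a principal basis for $S'$. In that basis $G(A,P)=0\oplus G(A_2,I)$, where the second block is positive definite, and $\tr\big(G(A,P)(S^2-S'^2)\big)=0$. Hence the positive semidefinite matrix $S^2-S'^2$ is supported on the first $k$ coordinates. An orthogonal change of these coordinates gives a principal basis for $S$.
\end{proof}

\subsection{The minimal loss}
By Theorem \ref{t:embed}, it remains to study the minimizers of $F$, which we again denote by $A$.

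\begin{thm}\label{t:value}
Under Assumption \ref{as},
\[
J^\star=\frac{(\sigma_{k+1}+\dots+\sigma_d)^2}{4(d-k)}\,\mu\log\frac1\mu+O(\mu\sigma_{k+1}^2).
\]
Moreover, every minimizer $A$ of $F$ satisfies $\|e^A\|=O(e^{-a})$, and its eigenvalues satisfy $\re\lambda_j=-a+O(1)$ and $\im\lambda_j=O(\sqrt a)$.
\end{thm}
\begin{proof}
By Lemma \ref{l:limit} with $k=0$, we may assume that $A/a$ converges to an extremal matrix. Set
\[
\alpha=\min_j|\re\lambda_j|,\qquad \ell_j=\frac1{\re(-1/\lambda_j)}=|\re\lambda_j|+\frac{(\im\lambda_j)^2}{|\re\lambda_j|}\ge\alpha,
\]
and let $\ell\ge\alpha$ be the harmonic mean of the $\ell_j$. Inequality \eqref{e:lyap} reads $K_\infty(A;D)\ge\frac12m\sbar^2\ell$. With Lemma \ref{l:upper}, \eqref{e:amu}, and \eqref{e:decay}, this gives
\[
C\ge\frac{F^\star}{\mu}-\tfrac12m\sbar^2a\ge ce^{2a}\|e^A\|^2+\tfrac12m\sbar^2(\ell-a)-o(1)
\ge ce^{2(a-\alpha)}-\tfrac12m\sbar^2(a-\alpha)-o(1).
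\]
The last expression is bounded below, and it tends to infinity with $|a-\alpha|$. Hence $F^\star=\frac12m\sbar^2\mu a+O(\mu)$, which is the formula for $J^\star$, and $\alpha=a+O(1)$. The middle expression then shows that $\|e^A\|=O(e^{-a})$ and $\ell=a+O(1)$. Finally, the nonnegative numbers $1/\alpha-1/\ell_j$ have sum $m(1/\alpha-1/\ell)=O(a^{-2})$. So $\ell_j=\alpha+O(1)$ for each $j$, which gives the bounds on $\lambda_j$.
\end{proof}

For fixed data, the ratio of the loss of the PCA flow to the minimal loss therefore satisfies
\[
\lim_{\mu\to0}\frac{f(a)\|D\|^2}{J^\star}=\frac{(d-k)\,\|D\|^2}{\|D\|_\nuc^2}.
\]
This limit equals $1$ only if $\sigma_{k+1}=\sigma_d$, and it approaches $d-k$ when $\sigma_{k+1}$ dominates the other discarded singular values.

\subsection{Quantization of the frequencies}
Although $A/a$ has a limit with real spectrum, the minimizer $A$ itself must rotate.

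\begin{thm}\label{t:freq}
Fix data with $\sigma_{k+1}>\sigma_d$, let $A$ minimize $F$, and let $\mu\to0$.
\begin{enumerate}
\item[(i)] Two eigenvalues of $A$ differ by $2\pi\ii n+o(1)$ for a nonzero integer $n$, which may depend on $\mu$. In particular, $\max_j\im\lambda_j\ge\pi-o(1)$.
\item[(ii)] If $\sigma_{k+2}<\sbar$ or $\sigma_{d-1}>\sbar$, then the eigenvalues can be ordered so that
\[
\lambda_j=-b+\ii\pi(m+1-2j)+o(1),\qquad 1\le j\le m,
\]
where $b=-\frac1m\tr A=a+O(1)$.
\end{enumerate}
\end{thm}

The hypothesis of (ii) always holds for $m=2$. It holds for $m=3$ unless the three discarded values form an arithmetic progression, and it holds for any $m$ when $\sigma_{k+1}$ is sufficiently dominant.

\begin{proof}
By Lemma \ref{l:limit}, we may assume that $A/a\to M$, where $M$ is extremal for $D$. Then
\begin{equation}\label{e:N}
\mathcal N=I+D^{-1/2}M^{-1}D^{1/2}\ \text{ is nilpotent},\qquad \mathcal N_+=I-D/\sbar .
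\end{equation}
In particular $M\ne-I$, so $B=A+aI$ satisfies $\|B\|\ge ca$.

(i) Let $z_j=\lambda_j+a$. By Theorem \ref{t:value}, we may assume that $e^B$ converges to an invertible matrix $E$ and that each $e^{z_j}$ converges. Suppose that the differences $z_i-z_j$ stay away from $2\pi\ii\mathbb Z\setminus\{0\}$. Then $z_i-z_j\to0$ whenever $e^{z_i}$ and $e^{z_j}$ have the same limit. Fix disjoint closed discs, not containing $0$, centered at the distinct eigenvalues of $E$. On each disc there is then a branch of the logarithm, depending on $\mu$, that sends every $e^{z_j}$ in the disc to $z_j$. These branches are $O(\sqrt a)$ by Theorem \ref{t:value}. Integrating over the boundary circles, on which the resolvent of $e^B$ is bounded, we obtain
\[
B=\frac1{2\pi\ii}\oint(\log w)\,(wI-e^B)^{-1}dw=O(\sqrt a).
\]
This contradicts $\|B\|\ge ca$.

(ii) \emph{Step 1: the frequencies are close to distinct multiples of $\pi$.} The quadratic form of $\mathcal N_+$ vanishes on $\ker\mathcal N$. By hypothesis it is definite on a hyperplane, so $\dim\ker\mathcal N=1$. Hence $Z=I+A/b$ converges to a nilpotent matrix $Z_\infty=I+M$ with a single Jordan block. Fix a real cyclic vector $v$ of $Z_\infty$. For $Y$ near $Z_\infty$, the vectors $v,Yv,\dots,Y^{m-1}v$ form a uniformly well-conditioned basis.

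The matrix $e^{bZ}=e^be^A$ is bounded by Theorem \ref{t:value} and has determinant $1$. Write $e^{bZ}=p(Z)$, where $p$ is a real polynomial of degree less than $m$. Applying both sides to $v$ shows that the coefficients of $p$ are bounded. The eigenvalues of $Z$ tend to $0$, so $|p(0)|\to1$. Thus $p=\pm e^q$ on a fixed disc about $0$, where $q$ is holomorphic, uniformly bounded, and real on the real axis, and $q(0)\to0$. The map $\chi(w)=w-q(w)/b$ tends uniformly to the identity. On a smaller fixed disc it has a holomorphic inverse $\psi$, which also tends to the identity.

The real matrix $Y=\chi(Z)$ tends to $Z_\infty$ and satisfies $e^{bY}=e^{bZ}e^{-q(Z)}=\pm I$. It is therefore diagonalizable with eigenvalues $\ii\pi n_j/b$, where the $n_j$ are integers of the same parity. They are distinct because $Y$ has a cyclic vector, and they sum to zero because $\tr Y$ is real. Since $A=-bI+bY+q(Z)$, the eigenvalues of $A$ are $-b+\ii\pi n_j+o(1)$.

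\emph{Step 2: a competitor.} Let $n_j'=m+1-2j$, $\nu=\sum n_j^2$, and $\nu'=\sum n_j'^2$. Since $\nu=\frac1m\sum_{i<j}(n_i-n_j)^2$ and the $n_j$ are at least $2$ apart, we have $\nu\ge\nu'\ge2$, and $\nu=\nu'$ only if $\{n_j\}=\{n_j'\}$. It remains to prove that $\nu=\nu'$. Put $\rho=\nu/b^2$, which tends to $0$ because $Z_\infty$ is nilpotent.

In the basis $v,Yv,\dots,Y^{m-1}v$, the matrix $Y$ is a companion matrix. Let $Y'$ be the real matrix that is, in the same basis, the companion matrix with eigenvalues $\ii\pi n_j'/b$. Both traces vanish, and the remaining non-leading coefficients of both characteristic polynomials are $O(\rho)$. So $Y'-Y=O(\rho)$. Set $Z'=\psi(Y')$ and $A'=b(Z'-I)$. Then $Z'-Z=O(\rho)$ and $e^{bZ'}=e^{bY'}e^{q(Z')}=\pm p(Z')$. The residuals therefore satisfy
\begin{equation}\label{e:res}
\|e^AD\|^2-\|e^{A'}D\|^2=e^{-2b}\big(\|p(Z)D\|^2-\|p(Z')D\|^2\big)=O(\mu\rho).
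\end{equation}

\emph{Step 3: comparison of the energies.} Let $\Delta$ be the difference of the two sides of \eqref{e:lyap} with $R=D$. It is a smooth nonnegative function on the open set of stable matrices. It vanishes at $M$, so its gradient does too, and hence $\Delta(Z-I)-\Delta(Z'-I)=o(\rho)$.

The function $u=1/(1-\psi)$ tends uniformly to $1/(1-w)$ near $0$. By Taylor's theorem and $\sum n_j=0$,
\[
-\tr(Z-I)^{-1}=\sum_ju(\ii\pi n_j/b)=m\,u(0)-\pi^2\nu/b^2+o(\rho).
\]
The same holds with $Z'$ and $\nu'$ in place of $Z$ and $\nu$. As $u(0)\to1$, we get
\[
K_\infty(Z-I;D)-K_\infty(Z'-I;D)=\frac{\pi^2\sbar^2(\nu-\nu')}{2b^2}+o(\rho).
\]
We multiply by $\mu b$ and use \eqref{e:decay} and \eqref{e:res} to obtain
\[
0\ge F(A)-F(A')=\frac\mu b\Big(\frac{\pi^2\sbar^2}{2}(\nu-\nu')+o(\nu)\Big).
\]
Thus $\nu'/\nu\to1$. Since $\nu'$ is fixed and $\nu$ is an integer, $\nu=\nu'$ for small $\mu$.
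\end{proof}

\subsection{The threshold for optimality of the PCA flow}
For fixed data with $\delta>0$, Theorem \ref{t:value} shows that the PCA flow is eventually suboptimal. To locate the transition, we need an inequality for the logarithms of an orthogonal matrix.

\begin{lem}\label{l:log}
If $e^B$ is orthogonal, then $\|B_-\|^2\ge2\pi\|B_+\|_\nuc$.
\end{lem}
\begin{proof}
The complex eigenspaces of $e^B$ are mutually orthogonal and invariant under $B$, and both sides of the inequality are additive over them. So we may assume that $B\in\mathbb C^{n\times n}$ and $e^B=e^{\ii\theta}I$ with $|\theta|\le\pi$. Then $B$ is diagonalizable with eigenvalues $\ii\omega_j$, where $\omega_j\in\theta+2\pi\mathbb Z$.

Suppose that $l$ of the $\omega_j$ differ from $\theta$. Then $B-\ii\theta I$ has rank $l$, so $B_+$ has rank $r\le\min(n,2l)$. Each of these $l$ values satisfies $|\omega_j|\ge2\pi-|\theta|$, and hence both $\omega_j^2\ge\pi^2$ and $\omega_j^2+\theta^2\ge2\pi^2$. Pairing as many of them as possible with the $n-l$ values equal to $\theta$ gives $\sum\omega_j^2\ge\pi^2\min(n,2l)\ge\pi^2r$. Since $\|B_+\|^2-\|B_-\|^2=\re\tr B^2=-\sum\omega_j^2$, we conclude that
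\[
\|B_-\|^2\ge\|B_+\|^2+\pi^2r\ge2\pi\sqrt r\,\|B_+\|\ge2\pi\|B_+\|_\nuc .\qedhere
\]
\end{proof}

\begin{thm}\label{t:threshold}
Let $d-k\ge2$.
\begin{enumerate}
\item[(i)] For every $\mu>0$, if $\delta>\pi/a$, then the PCA flow is not a global minimizer.
\item[(ii)] For every $\epsilon>0$ there is a $\mu_1=\mu_1(d,\epsilon)>0$ such that, if $\mu<\mu_1$ and $\delta\le(\pi-\epsilon)/a$, then the global minimizers are exactly the PCA flows.
\end{enumerate}
Thus the transition occurs at $\sigma_{k+1}/\sigma_d=1+(4\pi+o(1))/\log\frac1\mu$.
\end{thm}
\begin{proof}
We scale the data so that $\sigma_{k+1}=1+\delta$ and $\sigma_d=1-\delta$.

(i) Replace the block of the PCA flow in the coordinates $k+1$ and $d$ by the matrix \eqref{e:example}. The residual is unchanged, and the energy decreases by \eqref{e:energies}.

(ii) Write $D=I+H/a$, where $\|H\|_2=a\delta\le\pi-\epsilon$, and let $A=-aI+B$ minimize $F$. By Theorem \ref{t:embed}, it suffices to show that $B=0$ for small $\mu$. By \eqref{e:N}, the only extremal matrix for $D_\infty=I$ is $-I$, because a skew-symmetric nilpotent matrix vanishes. So $B=o(a)$ by Lemma \ref{l:limit}. By Theorem \ref{t:value}, the matrix $U=e^{B^*}e^B$ and the real parts of the eigenvalues of $B$ are bounded.

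\emph{Step 1: expansion of the loss.} Let $\Gamma(A)=\int_0^\infty e^{tA^*}A^*Ae^{tA}dt$, so that $G(A,I)=e^{A^*}e^A+\mu(\Gamma-e^{A^*}\Gamma e^A)$. We have $\Gamma(A)=a\Gamma(-I+B/a)$, and expanding the equation $A^*\Gamma+\Gamma A=-A^*A$ in powers of $B/a$ gives
\[
\Gamma(A)=\frac a2I-\frac12B_++\frac1{8a}\big(2B^*B-B^2-(B^*)^2\big)+O\big(\|B\|^3/a^2\big).
\]
By \eqref{e:amu},
\[
\frac{G(A,I)}{\mu}=\frac14U+\Gamma(A)+\mathcal R(B),\qquad \mathcal R(B)=e^{-2a}\Big(\frac{2a-1}4U-e^{B^*}\Gamma(A)e^B\Big).
\]
The linear part of $\mathcal R$ at $0$ is $e^{-2a}(\frac{2a-1}2-a+\frac12)B_+=0$. Hence $\mathcal R(B)-\mathcal R(0)=O(ae^{-2a}\|B\|^2)$. This follows from Taylor's theorem if $\|B\|\le1$, and from the boundedness of $e^B$ and $\Gamma(A)/a$ otherwise. In the same way, $U-I-2B_+=O(\|B\|^2)$.

We now take the trace of $G(A,I)-G(-aI,I)$ against $D^2=I+2H/a+O(a^{-2})$. We have $\tr(2B^*B-B^2-(B^*)^2)=4\|B_-\|^2$. Since $U$ is bounded, we also have $\tr(U-I-2B_+)=\tr(U-I-\log U)\ge c\|U-I\|^2$. The result is
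\begin{equation}\label{e:key}
0\ge\frac a\mu\big(F(A)-F(-aI)\big)\ge ca\|U-I\|^2+\frac12\|B_-\|^2+\frac12\tr\big((U-I-2B_+)H\big)-o(1)\|B\|^2 .
\end{equation}

\emph{Step 2: $B$ tends to $0$.} The quantity $\|B_+\|^2-\|B_-\|^2=\tr B^2$ is bounded above, because the eigenvalues of $B$ have bounded real parts. So \eqref{e:key} gives $0\ge(\frac14-o(1))\|B\|^2-C(1+\|B\|)$, and $B$ is bounded. Then \eqref{e:key} forces $U\to I$. Any limit $B_\infty$ thus has an orthogonal exponential and satisfies
\[
\tfrac12\|(B_\infty)_-\|^2\le\tr\big((B_\infty)_+H_\infty\big)\le(\pi-\epsilon)\|(B_\infty)_+\|_\nuc .
\]
By Lemma \ref{l:log}, $(B_\infty)_+=0$, and then $B_\infty=0$.

\emph{Step 3: $B$ vanishes.} We have $U-I=2\int_0^1e^{tB^*}B_+e^{tB}dt=2B_++O(\|B\|\|B_+\|)$. So \eqref{e:key} becomes
\[
0\ge ca\|B_+\|^2+\tfrac12\|B_-\|^2-C\|B\|\|B_+\|-o(1)\|B\|^2 .
\]
For large $a$, the right side is at least $\frac14\|B\|^2$. Hence $B=0$.
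\end{proof}

\section{Discussion}\label{s:disc}
We asked whether the PCA flow minimizes the linear DDR loss. Under weak regularization, it gives the optimal embedding (Theorem \ref{t:embed}), but it is the optimal flow only when the discarded singular values agree to within a relative error of about $4\pi/\log\frac1\mu$ (Theorem \ref{t:threshold}). For fixed data with unequal discarded values, the kinetic energy penalty selects a spiral (Theorem \ref{t:freq}), and the loss drops by the factor computed after Theorem \ref{t:value}.

The loss landscape also differs from that of a linear autoencoder. By Theorems \ref{t:local} and \ref{t:threshold}(i), if $\sigma_k>\sigma_{k+1}$ and
\[
\frac\pi a<\delta<\sqrt{\frac{\tanh a}{a}},
\]
then the PCA flow is a strict local minimizer that is not global. This interval is nonempty when $a\tanh a>\pi^2$. Above its right endpoint the PCA flow is a saddle point, with descent directions that couple two discarded coordinates.

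Several questions remain open. The constants $\mu_0$ and $\mu_1$ come from compactness arguments and are not explicit, and we do not know whether the conclusion of Theorem \ref{t:embed} holds for every $\mu$. Without the hypothesis of Theorem \ref{t:freq}(ii), our argument allows the limit $M$ to have several Jordan blocks, and we have proved only that a resonant pair of eigenvalues exists. It would also be interesting to find what replaces the nuclear norm in Theorem \ref{t:value} for the polynomial dictionaries used in \cite{YO}.

\begin{thebibliography}{99}
\bibitem{BH} P. Baldi and K. Hornik, Neural networks and principal component analysis: learning from examples without local minima, \emph{Neural Networks} 2 (1989), 53--58.
\bibitem{BB} J.-D. Benamou and Y. Brenier, A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem, \emph{Numer. Math.} 84 (2000), 375--393.
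\bibitem{Finlay} C. Finlay, J.-H. Jacobsen, L. Nurbekyan, and A. M. Oberman, How to train your neural ODE: the world of Jacobian and kinetic regularization, arXiv:2002.02798 (2020).
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.
\bibitem{HHS} C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, Accelerating Gaussian diffusions, \emph{Ann. Appl. Probab.} 3 (1993), 897--913.
\bibitem{Kom} N. Komaroff, Simultaneous eigenvalue lower bounds for the Lyapunov matrix equation, \emph{IEEE Trans. Automat. Control} 33 (1988), 126--128.
\bibitem{KMA} W. H. Kwon, Y. S. Moon, and S. C. Ahn, Bounds in algebraic Riccati and Lyapunov equations: a survey and some new results, \emph{Internat. J. Control} 64 (1996), 377--389.
\bibitem{LNP} T. Leli\`evre, F. Nier, and G. A. Pavliotis, Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, \emph{J. Stat. Phys.} 152 (2013), 237--274.
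\bibitem{TKM} A. Taghvaei, J. W. Kim, and P. G. Mehta, How regularization affects the critical points in linear networks, arXiv:1709.09625 (2017).
\bibitem{VL} C. Van Loan, The sensitivity of the matrix exponential, \emph{SIAM J. Numer. Anal.} 14 (1977), 971--981.
\bibitem{Weyl} H. Weyl, Inequalities between the two kinds of eigenvalues of a linear transformation, \emph{Proc. Natl. Acad. Sci. USA} 35 (1949), 408--411.
\bibitem{YO} R. Yoon and B. Osting, A dynamical systems based framework for dimension reduction, arXiv:2204.08155 (2022).
\end{thebibliography}

\end{document}
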